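# POLYNOMIAL-TIME AGNOSTIC LEARNING WITH ABSTENTION FOR NONDEGENERATE MULTI-INDEX CLASSIFIERS UNDER LOG-CONCAVE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We study a classifier that takes a weighted vote and abstains when the vote is close, and we show that abstention can remove the computational difficulty of agnostic learning. The instances come from an unknown log-concave density on $\mathbb R^d$, and the labels are arbitrary. An abstention costs $1/2-\gamma$, slightly less than a random guess. We compete with all classifiers that depend on at most $K$ linear forms, change sign at most $s$ times on any line, and are $\lambda$-far from depending on fewer of these forms. For fixed $K,s,\lambda$ and $\gamma>0$, our algorithm comes within $\epsilon$ of the best such classifier in time polynomial in $d$ and $1/\epsilon$. Without abstention, statistical query algorithms need $d^{\Omega(1/\epsilon^2)}$ time even for Gaussian halfspaces. It follows that the same classifiers can be learned in polynomial time under Massart noise with a fixed noise bound. Finally, we show that for statistical query algorithms the degree of the polynomial must depend on $\gamma$ and $\lambda$.

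**1. Introduction.** Suppose that examples $(x,y)\in\mathbb R^d\times\{-1,+1\}$ are drawn from an unknown distribution $D$. We wish to predict about as well as the best member of a class $\mathcal H$, whose error we call $\mathrm{opt}$. There are two obstacles. The hypothesis that does best on the sample may overfit, and finding it may be intractable.

Freund, Mansour and Schapire [17] addressed the first obstacle with a weighted vote that abstains when its margin is small. For a finite class, their rule errs with probability at most about $2\,\mathrm{opt}$ and abstains with probability at most about $5\,\mathrm{opt}$. Its predictions hardly depend on the sample. They noted that computing the vote is at least as hard as finding the best hypothesis. Their paper ends by asking for an averaging rule that is efficiently computable and does not need to know the distribution of the instances.

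The statistical value of abstention is now well understood. In Chow's model [6], a mistake costs $1$ and an abstention costs $1/2-\gamma$. Bousquet and Zhivotovskiy [4] showed that any $\gamma>0$ gives fast rates of convergence to $\mathrm{opt}$ for every VC class. Their algorithm still minimizes the training error over $\mathcal H$. The method of Zhu and Nowak [24] is efficient given a regression oracle and a model that contains the regression function.

Without abstention, the second obstacle is severe. Polynomial regression [18] reaches error $\mathrm{opt}+\epsilon$ for Gaussian halfspaces in time $d^{O(1/\epsilon^2)}$. This is optimal among statistical query algorithms [14], and nearly optimal among all algorithms under a lattice assumption [15]. Polynomial-time results have therefore settled for approximations, such as $C\cdot\mathrm{opt}+\epsilon$ or $(1+c)\,\mathrm{opt}+\epsilon$. For halfspaces, see [2, 8, 23]. For *multi-index* classifiers, which are functions of a few linear forms, see [9, 10] and, under log-concave distributions, [13].

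In this paper we show that abstention removes the second obstacle for a large nonparametric class. Fix $K$, $s$, $\lambda>0$ and $\gamma>0$. Let $\mathcal H$ consist of all classifiers that depend on at most $K$ linear forms, change sign at most $s$ times along any line, and are $\lambda$-far from depending on fewer of these forms. Subject to the last condition, $\mathcal H$ includes all Boolean functions of a few halfspaces, all convex sets of bounded intrinsic dimension and all ReLU networks of bounded size. For every log-concave density of the instances and every distribution of the labels, we achieve

$$\Pr[\text{mistake}]+(1/2-\gamma)\Pr[\text{abstention}]\le\mathrm{opt}+\epsilon$$

in time polynomial in $d$ and $1/\epsilon$. The coefficient of $\mathrm{opt}$ is exactly one. The algorithm is told neither the density nor the shape of the best classifier. The degree of the polynomial depends on $K,s,\lambda,\gamma$, and we do not compute it.

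A toy example shows where the saving comes from. Suppose that the best hypothesis $h$ is a halfspace whose direction we know to within an angle $\theta$. Most of our doubt concerns a strip of probability about $\theta$. Inside the strip, a polynomial of fixed degree describes $h$ up to a small fraction of the strip's mass, however small $\theta$ is. We fit such a polynomial, allowing it to abstain.

If the fit differs from $h$ on a noticeable part of the strip, it gains an amount proportional to $\gamma\theta$ there. This pays for the approximation error, and we have matched $h$ without locating it. Otherwise the fit is a nearly noiseless copy of $h$, from which we can read off a better direction. We then repeat with $\theta/2$.

The analysis has two parts. The first combines these two cases into one inequality, which telescopes when the successive fits are averaged. The second, which is harder, recovers the relevant subspace from a corrupted copy of $h$, with error *linear* in the amount of corruption. Here the shape of $h$ and the distribution are both unknown. We solve a Poisson equation on a thin cell and obtain a subspace of dimension $O(\log d)$ that contains a useful direction. The logarithm comes from Klartag's bound on Poincaré constants [19], and it is just small enough for the subspace to be searched in polynomial time.

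Several ingredients are borrowed. Our loss is a form of the double hinge loss of Bartlett and Wegkamp [3]. Comparing with a midpoint comes from aggregation theory [1, 4]. Daniely [8] combined localization with polynomial regression. Improving a subspace by conditioning on its cells is the method of [10], and gradients of a fitted polynomial are used to reduce dimension in [11, 22]. These last three works assume Gaussian instances. Solving a Poisson equation by means of a Poincaré inequality is the device of [7].

Section 2 describes the algorithm. Section 3 states the main results and derives them from two geometric theorems, which are proved in Sections 4 and 5. Section 6 treats Massart noise and the need for our assumptions.

**2. The algorithm.** Let $\mu$ be the distribution of $x$, and write $\|\cdot\|_1$ for the norm of $L^1(\mu)$. The error of a classifier is $\mathrm{err}(h)=\Pr[h(x)\ne y]$. For $g:\mathbb R^d\to[-1,1]$, define

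$$\mathrm{cost}(g)\doteq\mathrm E\left[\frac{1-yg(x)}2-\gamma\,(1-|g(x)|)\right].\tag{1}$$

This is a convex function of $g$ with values in $[0,1]$. If $g$ takes values in $\{-1,0,+1\}$, where $0$ means abstention, it equals $\Pr[g(x)=-y]+(1/2-\gamma)\Pr[g(x)=0]$.

Let $P_W$ denote orthogonal projection onto a subspace $W$. The class $\mathcal H=\mathcal H(K,s,\lambda)$ consists of the Borel functions $h:\mathbb R^d\to\{-1,+1\}$ for which there is a subspace $W$ of dimension at most $K$ such that:

(a) $h(x)$ depends only on $P_Wx$;

(b) every line splits into at most $s+1$ intervals on which $h$ is constant;

(c) $\Pr[h(x)\ne h'(x)]\ge\lambda$ for every classifier $h'$ that depends only on the projection onto a proper subspace of $W$.

For a halfspace, (c) says that each side has probability at least $\lambda$. All three conditions are preserved by invertible affine changes of coordinates. We put $\mathrm{opt}=\inf_{h\in\mathcal H}\mathrm{err}(h)$.

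Divide a $K$-dimensional subspace $V$ into cubes of side $\epsilon^2$. A *cell* of $V$ is the set of $x\in\mathbb R^d$ for which $P_Vx$ lies in one given cube. Let $\mathcal F_k(V)$ be the space of functions that are polynomials of degree at most $k$ on each cell meeting $\{|P_Vx|\le1/\epsilon\}$ and that vanish on the other cells. For fixed $K$ and $k$, its dimension is polynomial in $d/\epsilon$.

One *run* of the algorithm first centers and whitens the instances, using an empirical mean and covariance. It sets $g_0=0$ and $T=\lceil\log_2(1/\epsilon)\rceil$. For $j=1,\dots,T$, it performs two steps, each on fresh data.

1. Compute a $K$-dimensional subspace $V_j=\mathrm{Search}(g_{j-1})$. This procedure, described in Section 5, uses only unlabeled instances.

2. By linear programming, find $p_j\in\mathcal F_k(V_j)$ that minimizes
$$\frac1m\sum_{i=1}^m\bigl(|y_i-p(x_i)|+\gamma|p(x_i)|\bigr),\qquad m=\lceil\dim\mathcal F_k(V_j)/\epsilon^2\rceil.\tag{2}$$
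Let $g_j$ be $p_j$ clipped to $[-1,1]$.

The degree $k$ is a constant chosen below. The run outputs $\bar g=\sum_{j=1}^T2^jg_j\big/\sum_{j=1}^T2^j$, or $0$ if the whitening is undefined. We assume $d>K$; otherwise, take $V_j=\mathbb R^d$.

Let $\hat\ell$ be the average output of $n=\lceil2\epsilon^{-2}\ln(4/\delta)\rceil$ independent runs. Since $g_j$ is the average of $\mathrm{sign}(p_j-t)$ over $t\in[-1,1]$, the function $\hat\ell$ is a weighted vote of classifiers. As in [17], we predict with

$$\hat p_\Delta(x)=\begin{cases}\mathrm{sign}(\hat\ell(x)),&\text{if }|\hat\ell(x)|>\Delta,\\0,&\text{otherwise.}\end{cases}$$

We choose $\Delta\in[\epsilon,1]$ to minimize the cost on $O(\epsilon^{-2}\ln(2/\delta))$ further examples, and write $\hat p$ for the result. We ignore rounding errors and treat linear programming and eigendecomposition as polynomial-time operations.

**3. Analysis of the algorithm.** Our main result is the following.

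THEOREM 1. *Fix integers $K,s\ge1$ and numbers $\lambda\in(0,1/2]$ and $\gamma\in(0,1/2)$. The algorithm uses time and examples polynomial in $d$, $1/\epsilon$ and $\ln(1/\delta)$. If $\mu$ has a log-concave density, then with probability at least $1-\delta$,*

$$\Pr_{(x,y)\sim D}[\hat p(x)=-y]+\Bigl(\frac12-\gamma\Bigr)\Pr_{(x,y)\sim D}[\hat p(x)=0]\le\mathrm{opt}+C\epsilon.$$

*The constant $C$ and the polynomial depend only on $K,s,\lambda,\gamma$.*

Running the algorithm with $\epsilon/C$ gives the bound announced in the introduction. The predictions are also stable in the sense of [17], and this needs no assumption on $D$.

THEOREM 2. *For every $D$, the nonrandom function $\ell(x)=\mathrm E[\bar g(x)]$ satisfies, for every instance $x$,*

$$\Pr[\hat p(x)\ne0\text{ and }\hat p(x)\ell(x)\le0]\le\delta.$$

PROOF. Since $\Delta\ge\epsilon$, the event implies $|\hat\ell(x)-\ell(x)|>\epsilon$. By Hoeffding's inequality, this has probability at most $2e^{-n\epsilon^2/2}\le\delta$. □

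We now fix some conventions. The letters $C$ and $c$ denote positive constants that depend only on $K,s,\lambda$ and may change from line to line. Constants with subscripts do not change. We may assume that $\epsilon$ is below a suitable constant.

Call $\mu$ *nearly isotropic* if $|\mathrm Ex|\le1$ and $\frac12I\preceq\mathrm{Cov}(x)\preceq2I$. In Theorems 3 and 4 and in Sections 4 and 5, $\mu$ is log-concave and nearly isotropic, and $h\in\mathcal H$ is fixed, with subspace $W$. We measure how much of $W$ a subspace $V$ misses by

$$\theta(V)\doteq\|P_W(I-P_V)\|=\max\{|P_We|:e\perp V,\ |e|\le1\}.$$

THEOREM 3. *For every $\alpha>0$ there is a degree $k=k(\alpha,K,s)$ such that, for every $K$-dimensional $V$,*

$$\inf_{q\in\mathcal F_k(V)}\|h-q\|_1\le\alpha\,\theta(V)+C\epsilon.$$

*For $k=0$ the same bound holds with $\alpha=C$.*

THEOREM 4. *For any $g:\mathbb R^d\to[-1,1]$, the procedure $\mathrm{Search}(g)$ uses $(d/\epsilon)^C$ time, unlabeled instances and evaluations of $g$. With probability at least $1-\epsilon$, it returns a $K$-dimensional subspace $V$ with*

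$$\theta(V)\le C_*\bigl(\|g-h\|_1+\epsilon\bigr).$$

The constant $C_*$ is large, but $\alpha$ can be made as small as we like. Thus any approximation of $h$ yields a linear space that contains a much better one. The next lemma shows how abstention exploits this.

LEMMA 1. *Let $\mathcal F\subseteq L^1(\mu)$ be an $N$-dimensional space of functions. Let $p$ minimize (2) over $\mathcal F$ on $m$ independent examples, and let $g$ be $p$ clipped to $[-1,1]$. For every classifier $h$,*

$$\mathrm E\bigl[2\,\mathrm{cost}(g)+\gamma\|g-h\|_1\bigr]\le2\,\mathrm{err}(h)+2\inf_{q\in\mathcal F}\|q-h\|_1+C\sqrt{N/m}.$$

PROOF. Write $\hat{\mathrm E}$ for the sample average and $\Phi$ for the objective (2). Fix $q\in\mathcal F$. Since $(p+q)/2\in\mathcal F$,

$$\Phi(p)\le\Phi\Bigl(\frac{p+q}2\Bigr)\le\Phi\Bigl(\frac{p+h}2\Bigr)+\hat{\mathrm E}|q-h|.$$

Let $t_-=\max(-t,0)$. Pointwise, $|p+h|=|p|+1-2(gh)_-$. Together with the convexity of $|y-\cdot|$, this gives

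$$\Phi\Bigl(\frac{p+h}2\Bigr)\le\frac{\Phi(p)+\Phi(h)}2-\gamma\hat{\mathrm E}(gh)_-.$$

Hence $\Phi(p)\le\Phi(h)-2\gamma\hat{\mathrm E}(gh)_-+2\hat{\mathrm E}|q-h|$.

Now $\Phi(h)=\hat{\mathrm E}|y-h|+\gamma$ and $\Phi(p)\ge\hat{\mathrm E}[1-yg+\gamma|g|]$. Also, $|g-h|=1-|g|+2(gh)_-$. Substituting and rearranging,

$$\hat{\mathrm E}\bigl[1-yg-2\gamma(1-|g|)+\gamma|g-h|\bigr]\le\hat{\mathrm E}|y-h|+2\hat{\mathrm E}|q-h|.$$

The right side has expectation $2\,\mathrm{err}(h)+2\|q-h\|_1$. The bracket on the left is a bounded, $3$-Lipschitz function of $g(x)$, and the clipped functions have pseudo-dimension at most $N$. By symmetrization, contraction and chaining, replacing $\hat{\mathrm E}$ by the true mean costs at most $C\sqrt{N/m}$ in expectation. □

PROOF OF THEOREM 1. The running time is clear from Theorem 4. Log-concave distributions have bounded normalized fourth moments. By Chebyshev's inequality, polynomially many instances therefore make the whitened distribution nearly isotropic with probability $1-\epsilon$. We condition on this event, which changes the expected cost by at most $\epsilon$.

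Fix $h\in\mathcal H$, and take the degree $k$ of Theorem 3 for $\alpha=\gamma/(4C_*)$. Let

$$e_j=2\,\mathrm E[\mathrm{cost}(g_j)]-2\,\mathrm{err}(h),\qquad\eta_j=\mathrm E\|g_j-h\|_1.$$

Theorem 4 gives $\mathrm E\,\theta(V_j)\le C_*\eta_{j-1}+C\epsilon$. By Theorem 3 and Lemma 1,

$$e_j+\gamma\eta_j\le\frac\gamma2\,\eta_{j-1}+C\epsilon.\tag{3}$$

Multiply by $2^j$ and sum over $j$. The terms in $\eta_j$ telescope and $\eta_0=1$, so $\sum_j2^je_j\le\gamma+C\epsilon\sum_j2^j$. Since $2^T\ge1/\epsilon$ and the cost is convex, $\mathrm E[\mathrm{cost}(\bar g)]\le\mathrm{err}(h)+C\epsilon$. The algorithm does not depend on $h$, so we may replace $\mathrm{err}(h)$ by $\mathrm{opt}$.

By convexity and Hoeffding's inequality, $\mathrm{cost}(\hat\ell)\le\mathrm{opt}+C\epsilon$ with probability at least $1-\delta/2$. By (1), $\int_0^1\mathrm{cost}(\hat p_\Delta)\,d\Delta=\mathrm{cost}(\hat\ell)$, so some $\Delta\in[\epsilon,1]$ has cost at most $\mathrm{cost}(\hat\ell)+2\epsilon$. Thresholds form a class of VC dimension one. Hence, with probability at least $1-\delta/2$, choosing $\Delta$ on the last sample loses at most a further $\epsilon$. □

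**4. Approximation near a subspace.** We use the following standard bounds on log-concave densities ([20], Section 5). There is $a=a(K)\in(0,1)$ such that the density $f$ of the projection of $\mu$ on any subspace of dimension at most $2K$ satisfies

$$f(z)\le a^{-1}e^{-2a|z|}\ \text{ everywhere},\qquad f\ge a\ \text{ on some ball of radius }a.\tag{4}$$

We identify a function on $W$ with its composition with $P_W$. If $W=\{0\}$, then $h$ is constant, $\theta(V)=0$, and Theorems 3 and 4 are trivial. We therefore assume $W\ne\{0\}$.

LEMMA 2. *For each $\sigma\in(0,1]$ there is a smooth $H_\sigma:W\to[-1,1]$ with $|\nabla H_\sigma|\le C/\sigma$ and*

$$\int_W|H_\sigma-h|\,e^{-a|z|/4}\,dz\le C\sigma,\qquad\int_W|\nabla H_\sigma|\,e^{-a|z|/4}\,dz\le C.$$

*In particular, $\|H_\sigma-h\|_1\le C\sigma$.*

PROOF. Let $t\in W$. On any line parallel to $t$, condition (b) shows that the set where $h(z-t)\ne h(z)$ has length at most $s|t|$. Integrating over these lines,

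$$\int_W|h(z-t)-h(z)|\,e^{-a|z|/4}\,dz\le C|t|.$$

Let $H_\sigma=h*\chi_\sigma$, where $\chi_\sigma$ is a fixed smooth probability density rescaled to the ball of radius $\sigma$. Then $H_\sigma(z)-h(z)$ and $\nabla H_\sigma(z)$ are the integrals of $h(z-t)-h(z)$ against $\chi_\sigma(t)$ and $\nabla\chi_\sigma(t)$. Since $\int|\nabla\chi_\sigma|\le C/\sigma$, the bounds follow. □

LEMMA 3. *Fix a dimension $n\le K$ and numbers $b,\alpha,\Lambda>0$.*

(i) *There is a degree $k$ such that every smooth $\varphi$ on $\mathbb R^n$ with bounded gradient has a polynomial $q$ of degree at most $k$ with*
$$\int|\varphi-q|\,e^{-b|\xi|}\,d\xi\le\alpha\int|\nabla\varphi|\,e^{-b|\xi|/2}\,d\xi.$$
*For $k=0$ this holds with some $\alpha$ depending only on $n$ and $b$.*

(ii) *There is a finite set of polynomials such that every $\Lambda$-Lipschitz $\varphi:\mathbb R^n\to[-1,1]$ satisfies $|\varphi(z)-q(z)|\le\alpha e^{b|z|}$ for all $z$, for some $q$ in the set.*

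The proof is given in the Appendix.

From now on, given $V$, we write $\theta=\theta(V)$ and $U=V+W$. We denote by $U\ominus V$ the orthogonal complement of $V$ in $U$. Its dimension is at most $K$.

PROOF OF THEOREM 3. Let $H=H_\epsilon$. Write points of $U$ as $u+\xi$, with $u\in V$ and $\xi\in U\ominus V$. Because $\nabla H\in W$, the gradient in $\xi$ satisfies $|\nabla_\xi H|\le\theta|\nabla H|$. Put

$$I(u)=\int|\nabla_\xi H(u+\xi)|\,e^{-a|\xi|/2}\,d\xi.$$

For each cell $Q$, choose a point $u_Q$ of its cube at which $I$ is at most its average over the cube. Apply Lemma 3(i), with $b=a$ and accuracy $\alpha'$, to $\xi\mapsto H(u_Q+\xi)$. Call the resulting polynomial $q_Q$.

On $Q$ we have $|H(u+\xi)-H(u_Q+\xi)|\le C\epsilon^2/\epsilon=C\epsilon$. By (4), the density of $(u,\xi)$ is at most $a^{-1}e^{-a|u|}e^{-a|\xi|}$. Therefore

$$\begin{aligned}\sum_Q\mathrm E\bigl[\mathbf 1_Q\,|H(u_Q+\xi)-q_Q(\xi)|\bigr]&\le C\alpha'\int_Ve^{-a|u|}I(u)\,du\\&\le C\alpha'\theta\int_U|\nabla H|\,e^{-a|x|/2}\,dx\\&\le C\alpha'\theta\int_W|\nabla H|\,e^{-a|z|/4}\,dz\le C\alpha'\theta.\end{aligned}$$

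The cells on which $\mathcal F_k(V)$ vanishes have total probability at most $C\epsilon$, and $\|H-h\|_1\le C\epsilon$. Taking $\alpha'=\alpha/C$ proves the first claim. The case $k=0$ of Lemma 3(i) proves the second. □

**5. Finding the subspace.** Fix $g$, and let $\eta=\|g-h\|_1$. We first show that $h$ varies within the cells of $V$ by an amount proportional to $\theta$. Next we find one cell in which $g$ reveals this variation. From that cell we extract a direction that improves $V$.

Let $f$ be the density of $P_Ux$, and let $\mathrm{vol}$ be Lebesgue measure on $U$.

LEMMA 4. *There are constants $R,r,\beta,c_0>0$ with the following property. If $\theta>0$, then there are a vector $v\in U\ominus V$ with $|v|\le r$ and a set $A\subseteq U$ with $\mathrm{vol}(A)\ge c_0\theta$ such that, for every $x\in A$:*

(i) *$h(x+v)\ne h(x)$;*

(ii) *the ball of radius $3r$ about $x$ in $U$ lies in $\{f\ge\beta\}$, which in turn lies in the ball of radius $R$ about the origin.*

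PROOF. By (4), we can choose $\beta\le a$ so that the convex set $S=\{f\ge\beta\}$ has probability at least $1-\lambda/4$. This set lies in a ball of constant radius $R$ about the origin, and it contains a ball of radius $a$. Shrink $S$ toward the center of the latter ball by a factor $1-\zeta$, obtaining $S_0$. The probability lost is at most $2K\zeta/(a\beta)$, which is at most $\lambda/4$ for a small constant $\zeta$. With $r=\zeta a/4$, the $4r$-neighborhood of $S_0$ lies in $S$.

The set $Z=P_WS_0$ is convex, and $\Pr[P_Wx\in Z]\ge1-\lambda/2$. Choose a unit vector $e\in U\ominus V$ with $|P_We|=\theta$, and put $w=P_We/\theta$.

On each line of $W$ parallel to $w$, consider the part inside $Z$. Let $h'$ be the sign that $h$ takes on the greater length of this part, and let $b$ be the length occupied by the other sign. Since $h'$ depends only on the projection onto $W\ominus w$, condition (c) and (4) give

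$$\lambda\le\Pr[h\ne h']\le\frac\lambda2+\frac1a\int_{W\ominus w}b.$$

Now $b\le R$, and $b$ vanishes outside the ball of radius $R$. So there is a constant $b_0>0$ such that the lines with $b\ge b_0$ have measure at least $c$. (If $\dim W=1$, there is one line, of measure one.)

By (b), each such line contains two intervals inside $Z$, each of length at least $b_0/(s+1)$, on which $h$ has opposite signs. Let $\tau=\min\{r,b_0/(2s+2)\}$ and $v=\tau e$. Every arithmetic progression along the line with step $P_Wv=\tau\theta w$ meets both intervals. It therefore has a term $z\in Z$ with $h(z+P_Wv)\ne h(z)$. Such points occupy length at least $\tau\theta$ on the line. Hence they form a set $Z'\subseteq W$ of measure at least $c\tau\theta$.

Let $A$ consist of the points of $U$ that are within distance $r$ of $S_0$ and project into $Z'$. Each fiber of $A$ over $Z'$ contains a ball of radius $r$ in $U\ominus W$. Thus $\mathrm{vol}(A)\ge c_0\theta$. □

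Let $b$ be any function of $P_Vx$. For $x\in A$ we have $b(x+v)=b(x)$, so $|h-b|(x)+|h-b|(x+v)\ge2$. Consequently, for every measurable $A'\subseteq A$,

$$\mathrm E\bigl[\,|h-b|\,;\ P_Ux\in A'\cup(A'+v)\bigr]\ge\beta\,\mathrm{vol}(A').\tag{5}$$

In particular, $\|h-b\|_1\ge\beta c_0\theta$.

Put $B=P_W(I-P_V)/\theta$, a linear map of norm one. A subscript $Q$ will denote conditioning on the cell $Q$.

LEMMA 5. *There are constants $C_0\ge1$ and $\Lambda,c_1>0$ such that, if $\theta\ge C_0(\eta+\epsilon)$, then some cell $Q$ and some $\Lambda$-Lipschitz $\varphi:W\to[-1,1]$ satisfy*

$$\mu(Q)\ge c_1\epsilon^{2K},\qquad\mathrm{Cov}_Q\bigl(g(x),\varphi(Bx)\bigr)\ge c_1.$$

PROOF. Let $H=H_{\alpha\theta}$, where $\alpha$ is a small constant. By Lemma 2, the points of $U$ within distance $R$ of the origin at which $|H-h|>1/2$ have volume at most $C\alpha\theta$. Remove from $A$ each $x$ for which $x$ or $x+v$ is such a point. For small $\alpha$, the remaining set $A'$ has volume at least $c_0\theta/2$.

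Call a cell *active* if it meets $A'$. The points $x$ and $x+v$ always lie in the same cell. Apply (5) with $b$ equal to the more probable value of $h$ on each cell. Since $\mathrm E_Q|h-b|\le\mathrm{Var}_Q(h)$,

$$\sum_{Q\text{ active}}\mu(Q)\,\mathrm{Var}_Q(h)\ge\beta c_0\theta/2.$$

On the other hand, for small $\alpha$ and large $C_0$,

$$\|g-h\|_1+\|H-h\|_1\le\eta+C\alpha\theta\le\beta c_0\theta/32.$$

We now fix $\alpha$ and $C_0$. Some active cell $Q$ must satisfy

$$\mathrm E_Q\bigl[|g-h|+|H-h|\bigr]\le\mathrm{Var}_Q(h)/16.$$

If one argument of a covariance lies in $[-1,1]$, changing the other changes the covariance by at most twice the $L^1$ size of the change. It follows that $\mathrm{Cov}_Q(g,H)\ge\frac78\mathrm{Var}_Q(h)$ and $\mathrm{Var}_Q(H)\le\frac54\mathrm{Var}_Q(h)$. Hence

$$\mathrm{Cov}_Q(g,H)\ge\mathrm{Var}_Q(H)/2.\tag{6}$$

To bound this variance, take $x\in A'\cap Q$. The values $H(x)$ and $H(x+v)$ have opposite signs and magnitude at least $1/2$. In directions orthogonal to $V$, the function $H$ is Lipschitz with constant $\theta\cdot C/(\alpha\theta)=C/\alpha$. Moving $P_Vx$ within its cube changes $H$ by at most $C\epsilon^2/(\alpha\theta)\le C\epsilon/\alpha$.

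So, for a small constant $r'\le r$, the function $H$ keeps its sign and has magnitude at least $1/4$ on each of the two sets

$$\{x'\in U\cap Q:|(I-P_V)(x'-x_0)|\le r'\},\qquad x_0\in\{x,x+v\}.$$

Both sets lie within $3r$ of $x$, so each has probability at least $c\epsilon^{2K}$ under $f$. By (4), $\mu(Q)\le\epsilon^{2K}/a$. Thus $\mu(Q)\ge c\epsilon^{2K}$ and $\mathrm{Var}_Q(H)\ge c$.

Finally, fix $u$ in the cube of $Q$ and let $\varphi(z)=H(P_Wu+\theta z)$. This function is $(C/\alpha)$-Lipschitz, and $|H(x')-\varphi(Bx')|\le C\epsilon/\alpha$ for $x'\in Q$. For small $\epsilon$, the lemma follows from (6). □

The next step uses two published inequalities. Let $\nu$ be a log-concave density in dimension at most $d$, where $d\ge2$. Klartag [19] proved that, for smooth $q$,

$$\mathrm{Var}_\nu(q)\le C\ln d\;\|\mathrm{Cov}(\nu)\|\;\mathrm E_\nu|\nabla q|^2.\tag{7}$$

Also, every polynomial $q$ of degree at most $k$ satisfies $\mathrm E_\nu q^4\le C(k)(\mathrm E_\nu q^2)^2$; see [5].

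LEMMA 6. *Let $Q$ satisfy the conclusion of Lemma 5. From $d^C$ independent instances conditioned on $Q$, and the values of $g$ on them, one can compute in time $d^C$ a subspace $L\perp V$. With probability at least $1/2$,*

$$\dim L\le C\ln d\qquad\text{and}\qquad\|BP_L\|\ge c_2.$$

PROOF. Let $\nu$ be the law of $(I-P_V)x$ given $Q$. It is log-concave, because $Q$ is convex. By (4) and the bound on $\mu(Q)$, for every unit $e\perp V$ the variable $e\cdot x$ has conditional density at most $Ce^{-2a|t|}$. Hence $\|\mathrm{Cov}(\nu)\|\le C$. Moreover, every linear map $B'$ into $W$ that vanishes on $V$ and has norm at most one satisfies

$$\mathrm E_Q|B'x|\le C\|B'\|,\qquad\mathrm E_Q\,e^{(a/K)|B'x|}\le C.\tag{8}$$

By (8) and Lemma 3(ii), there is a polynomial $q_0$ on $W$, of degree at most a constant $k_0$, such that for all these maps $B'$,

$$\mathrm E_Q|\varphi(B'x)-q_0(B'x)|\le\frac{c_1}8,\qquad\mathrm E_Q\bigl[q_0(B'x)^2+|(\nabla q_0)(B'x)|^2\bigr]\le C.\tag{9}$$

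The second bound holds because $q_0$ is one of finitely many fixed polynomials.

Let $\mathcal P$ be the space of polynomials of degree at most $k_0$ on $V^\perp$, and let $N=\dim\mathcal P$. Hats denote averages over a sample of $CN^2$ instances from $Q$. Apply Chebyshev's inequality to an orthonormal basis of $\mathcal P$ in $L^2(\nu)$, using the fourth moment bound. For any prescribed constant $c'>0$ and a large enough $C$, the following holds with probability at least $1/2$, simultaneously for all $q\in\mathcal P$:

$$\tfrac12\mathrm E_Qq^2\le\hat{\mathrm E}q^2\le2\mathrm E_Qq^2,\qquad|\widehat{\mathrm{Cov}}(g,q)-\mathrm{Cov}_Q(g,q)|\le c'(\mathrm E_Qq^2)^{1/2}.\tag{10}$$

Assume (10). The form $\hat{\mathrm E}[\nabla p\cdot\nabla q]$ is then positive definite on $\mathcal P$ modulo constants. So we can solve a linear system for $p\in\mathcal P$ such that

$$\hat{\mathrm E}[\nabla p\cdot\nabla q]=\widehat{\mathrm{Cov}}(g,q)\qquad\text{for all }q\in\mathcal P.\tag{11}$$

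Let $M=\hat{\mathrm E}[\nabla p\,\nabla p^{\mathsf T}]$. Let $L$ be the span of the eigenvectors of $M$ whose eigenvalues exceed a small constant $\kappa$.

Take $q=p$ in (11). By (10) and (7),

$$(\mathrm{tr}\,M)^2\le\widehat{\mathrm{Var}}(p)\le2\,\mathrm{Var}_Q(p)\le C\ln d\;\mathrm E_Q|\nabla p|^2\le C\ln d\;\mathrm{tr}\,M.$$

Thus $\mathrm{tr}\,M\le C\ln d$, and $\dim L\le(C/\kappa)\ln d$.

Suppose now that $\|BP_L\|<c_2$, and put $B'=B(I-P_L)$. By (8),

$$\mathrm E_Q|\varphi(Bx)-\varphi(B'x)|\le C\Lambda c_2,$$

which is at most $c_1/8$ for a small constant $c_2$. Let $q(x)=q_0(B'x)$. Lemma 5 and (9) give $\mathrm{Cov}_Q(g,q)\ge c_1/2$. For small $c'$, (10) then gives $\widehat{\mathrm{Cov}}(g,q)\ge c_1/4$. These bounds are uniform in $B'$, so it does not matter that $B'$ depends on the sample.

However, $B'$ annihilates $L$, so $\mathrm{tr}(B'MB'^{\mathsf T})\le K\kappa$. By (11), the Cauchy–Schwarz inequality, (10) and (9),

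$$\widehat{\mathrm{Cov}}(g,q)=\hat{\mathrm E}\bigl[B'\nabla p\cdot(\nabla q_0)(B'x)\bigr]\le C\sqrt{K\kappa}.$$

For small $\kappa$, this is a contradiction. □

We can now define a random *move* from $V$.

1. Draw an instance, and let $Q$ be its cell.

2. Draw $(d/\epsilon)^C$ further instances. Use the first ones that fall in $Q$ to compute $L$ as in Lemma 6.

3. Choose a uniformly random unit vector $e\in L$, and let $V^+=V+\mathrm{span}(e)$.

4. Choose a uniformly random unit vector $e'\in V^+$, and return $V'=V^+\ominus e'$.

If a step cannot be carried out, the move returns $V$. We measure progress by the squared Frobenius norm $\Psi(V)=\|P_W(I-P_V)\|_F^2$, which satisfies $\theta^2\le\Psi(V)\le K\theta^2$.

LEMMA 7. *If $\theta\ge C_0(\eta+\epsilon)$, then with probability at least $(\epsilon/d)^C$ a move returns $V'$ with $\Psi(V')\le(1-c_3)\Psi(V)$, where $c_3=c_2^2/(8K)$.*

PROOF. Step 1 chooses the cell of Lemma 5 with probability at least $c_1\epsilon^{2K}$. Given this, with probability at least $1/4$, step 2 finds enough instances and produces the subspace promised by Lemma 6.

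On the unit sphere of $\mathbb R^n$, a cap of Euclidean radius $\rho\le1$ has probability at least $(\rho/3)^n$. So step 3 gives $|Be|\ge c_2/2$ with probability at least $(c_2/6)^{\dim L}\ge d^{-C}$. Since $e\perp V$, in that case

$$\Psi(V^+)=\Psi(V)-|P_We|^2\le\Psi(V)-c_2^2\theta^2/4.$$

As $\dim V^+>\dim W$, some unit vector of $V^+$ is orthogonal to $W$. With probability at least $(c_2\epsilon/12)^{K+1}$, the vector $e'$ is within $c_2\epsilon/4$ of it. Since $\epsilon\le\theta$, we then have

$$\Psi(V')=\Psi(V^+)+|P_We'|^2\le\Psi(V)-c_2^2\theta^2/8\le(1-c_3)\Psi(V).\qquad\square$$

PROOF OF THEOREM 4. Successful moves must be recognized without knowledge of $W$. Define the score

$$\rho(V)=\min\{\|g-b\|_1:b\in\mathcal F_0(V),\ |b|\le1\}.$$

It can be estimated to within $\epsilon$ from polynomially many instances, by fitting a median in each cell. By (5) and the case $k=0$ of Theorem 3,

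$$\beta c_0\,\theta(V)-\eta\le\rho(V)\le C\theta(V)+\eta+C\epsilon.$$

Therefore, if all the estimates are accurate, the subspace $\hat V$ with the least estimated score in a list satisfies

$$\theta(\hat V)\le C_1\bigl(\theta(V'')+\eta+\epsilon\bigr)\qquad\text{for every }V''\text{ in the list}.\tag{12}$$

Choose a constant $J$ with $\sqrt K(1-c_3)^{J/2}\le1/(2C_1)$. A *phase* starts from a subspace $V$ and generates independent chains of $J$ consecutive moves. It lists $V$ and every subspace encountered, and returns the one with the least estimated score.

By Lemma 7, each chain has probability at least $(\epsilon/d)^{CJ}$ of containing a subspace $V''$ with

$$\theta(V'')\le\max\{C_0(\eta+\epsilon),\ \theta(V)/(2C_1)\}.$$

With $(d/\epsilon)^C$ chains and $(d/\epsilon)^C$ fresh instances for the scores, for a larger $C$, the list contains such a subspace and all estimates are accurate except with probability $\epsilon/T$. By (12), the phase then returns $\hat V$ with

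$$\theta(\hat V)\le\theta(V)/2+C(\eta+\epsilon).$$

The procedure $\mathrm{Search}(g)$ starts from any $K$-dimensional subspace and performs $T=\lceil\log_2(1/\epsilon)\rceil$ phases. Initially $\theta\le1$. So, with probability at least $1-\epsilon$, the final subspace has $\theta\le\epsilon+2C(\eta+\epsilon)$. □

**6. Discussion.** With accuracy $\epsilon/C$, Theorem 1 bounds the probability of a mistake by $\mathrm{opt}+\epsilon$ and the probability of abstaining by $2(\mathrm{opt}+\epsilon)/(1-2\gamma)$. The factors $2$ and $5$ of [17] thus become $1$ and nearly $2$, and the rule can be computed efficiently. The price is an assumption on the instances and on the class. In addition, our sample size depends on $d$, whereas the mistake bound of [17] does not depend on the size of the class.

The theorem also has a consequence for classifiers that never abstain.

COROLLARY 1. *Fix $K,s,\lambda$ and $\bar\eta<1/2$. Suppose that $\mu$ has a log-concave density and that some $h\in\mathcal H(K,s,\lambda)$ satisfies $\Pr[y\ne h(x)\mid x]\le\bar\eta$ for all $x$. In time polynomial in $d$, $1/\epsilon$ and $\ln(1/\delta)$, one can find a classifier that, with probability at least $1-\delta$, differs from $h$ on a set of probability at most $\epsilon$.*

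PROOF. Take $\gamma=(1-2\bar\eta)/4$, so that $h(x)\,\mathrm E[y\mid x]\ge4\gamma$. For every $g$ with values in $[-1,1]$,

$$2\,\mathrm{cost}(g)-2\,\mathrm{err}(h)=\mathrm E[y(h-g)]-2\gamma\,\mathrm E[1-|g|]\ge2\gamma\|g-h\|_1,$$

because $1-|g|\le|g-h|$. Apply Theorem 1 with accuracy $\gamma\epsilon/C$, and replace abstentions by $+1$. □

This is learning under Massart noise. Such results are known for halfspaces [12, 16]. We know of no earlier polynomial-time result of this kind for general multi-index classifiers.

We next ask whether the degree of the polynomial must depend on $\gamma$ and $\lambda$. A statistical query algorithm sees $D$ only through expectations of $[-1,1]$-valued functions, each reported to within a tolerance.

For $\gamma$, the answer follows from [14]. There it is shown that, for fixed $\epsilon$ and large $d$, learning origin-centered Gaussian halfspaces to error $\mathrm{opt}+\epsilon$ requires tolerance $d^{-\Omega(1/\epsilon^2)}$ or $2^{d^{\Omega(1)}}$ queries. Replacing abstentions by coin flips turns cost $\mathrm{opt}+\gamma$ into error at most $\mathrm{opt}+2\gamma$. The degree must therefore be $\Omega(1/\gamma^2)$.

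Condition (c) cannot be dropped either, even for convex sets in one direction. The proof adapts the duality method of [14].

THEOREM 5. *For each $\gamma\in(0,1/2)$ there is $c_\gamma>0$ such that the following holds for all $\lambda<c_\gamma$ and all sufficiently large $d$. Suppose that a statistical query algorithm, for every $D$ with standard Gaussian instances, attains cost at most $\mathrm{opt}+\lambda/2$ relative to $\mathcal H(1,2,\lambda)$ with probability at least $2/3$. Then it uses tolerance less than $d^{-c_\gamma/\lambda^2}$ or makes at least $e^{c_\gamma\sqrt d}$ queries.*

PROOF. Let $G$ be the standard Gaussian measure on the line, and let $I$ be the symmetric interval with $G(I)=\lambda$. The Nikolskii inequality ([21], Section 9) states that polynomials of degree at most $k$, for $k\ge1$, satisfy

$$\sup_z|q(z)|e^{-z^2/2}\le C\sqrt k\int|q(z)|e^{-z^2/2}\,dz,$$

with an absolute constant $C$. Hence $\int_I|q|\,dG\le C\lambda\sqrt k\int|q|\,dG$. For $k=\lfloor c'/\lambda^2\rfloor$, with $c'$ small in terms of $\gamma$, this gives

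$$(1+2\gamma)\int_I|q|\,dG\le(1-2\gamma)\int_{I^c}|q|\,dG.$$

By the Hahn–Banach theorem, there is a function $\psi$ that equals $1+2\gamma$ on $I$, has magnitude at most $1-2\gamma$ elsewhere, and is orthogonal in $L^2(G)$ to all polynomials of degree at most $k$.

For a unit vector $v$, put $\psi_v(x)=\psi(v\cdot x)$, and define $D_v$ by $\mathrm E[y\mid x]=-2\gamma+\psi_v(x)$. The classifier that is positive exactly when $v\cdot x\in I$ belongs to $\mathcal H(1,2,\lambda)$ and has error $1/2-\gamma-\lambda$. Every $g$ has

$$\mathrm{cost}(g)=\tfrac12-\gamma+\gamma\,\mathrm E[g+|g|]-\tfrac12\mathrm E[g\psi_v]\ge\tfrac12-\gamma-\tfrac12\mathrm E[g\psi_v].$$

Success therefore requires $\mathrm E[g\psi_v]\ge\lambda$.

Choose $e^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products have magnitude at most $d^{-1/4}$. The Hermite expansion gives $\mathrm E\psi_v^2\le4$ and $|\mathrm E[\psi_v\psi_{v'}]|\le4d^{-k/4}$ for $v\ne v'$. Let $\tau=3d^{-k/8}$, which is less than $\lambda$ for large $d$. Suppose that $|\phi|\le1$ and that $|\mathrm E[\phi\psi_v]|>\tau$ for $t$ of the vectors. By the Cauchy–Schwarz inequality, $t^2\tau^2\le4t+4t^2d^{-k/4}$, so $t\le d^{k/4}$.

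Each query has the form $\phi_0(x)+y\phi(x)$ with $|\phi|\le1$. Answer it as if $\mathrm E[y\mid x]=-2\gamma$. If the tolerance is at least $\tau$, this answer is valid for all but $d^{k/4}$ of the distributions $D_v$. For any fixed random seed, an algorithm that makes $N$ queries thus succeeds on at most $(N+1)d^{k/4}$ of them. Averaging over the seed proves the theorem. □

**7. Conclusions and future research.** Under log-concave distributions, and for nondegenerate multi-index classes, a small discount for abstaining changes the complexity of matching the best hypothesis from $d^{\mathrm{poly}(1/\epsilon)}$ to a fixed polynomial in $d$ and $1/\epsilon$. By inequality (3), each round either matches the best hypothesis or moves closer to it, and averaging spares us from deciding which has happened.

We leave two directions open. The first is quantitative. Our exponent comes from compactness arguments and is surely far too large for practice. A less wasteful search for the subspace would be needed to approach the lower bounds of Section 6.

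The second concerns other classes. The argument of Section 3 uses only one property of $\mathcal H$: from any $g$, one can efficiently construct a small linear space whose distance from each $h\in\mathcal H$ is at most $\gamma\|g-h\|_1/4+O(\epsilon)$. It would be interesting to know which classes of unbounded intrinsic dimension have this property.

## APPENDIX: PROOF OF LEMMA 3

Polynomials are dense in $L^1(e^{-b|\xi|}d\xi)$. They are also dense in the space of continuous $\varphi$ with $\varphi(z)e^{-b|z|}\to0$ at infinity, under the norm $\sup_z|\varphi(z)|e^{-b|z|}$. Indeed, in either space a continuous functional that vanishes on polynomials is a signed measure with an exponential moment and with all moments zero. Its Fourier transform is analytic and vanishes to infinite order at the origin, so the measure is zero.

For (ii), the $\Lambda$-Lipschitz functions with values in $[-1,1]$ are totally bounded in the weighted supremum norm, by the Arzelà–Ascoli theorem. Approximate each member of a finite $\alpha/2$-net by a polynomial to within $\alpha/2$.

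For (i), we may subtract a constant and rescale. It then suffices to treat the family of $\varphi$ that have mean zero on the unit ball and satisfy $\int|\nabla\varphi|e^{-b|\xi|/2}\,d\xi\le1$. For $t\ge1$, the $L^1$ Poincaré inequality on the ball of radius $t$ gives

$$\int_{|\xi|\le t}|\varphi|\le C(n)\,t^{n+1}\int_{|\xi|\le t}|\nabla\varphi|\le C(n)\,t^{n+1}e^{bt/2}.$$

Summing over shells of unit width shows that the family is bounded in $L^1(e^{-b|\xi|}d\xi)$, which is the claim for $k=0$. It also shows that the tails of the family in this space are uniformly small. By the Rellich–Kondrachov theorem, the family is totally bounded in $L^1$ of every ball, and hence in the weighted space. Approximating a finite net by polynomials gives one degree $k$ that serves for the whole family. □
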